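\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\title{\LARGE \bf
A short proof of a Lyapunov theorem for exponential mean square stability of discrete-time systems with bounded markovian delays
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Impicciatore, Grifa, Pepe and D'Innocenzo on nonlinear discrete-time systems with bounded markovian delays. The theorem derives exponential mean square stability from a Lyapunov function with quadratic bounds, whose expected decrease is at least a positive multiple of the squared norm of the current state. The original proof passes through a second Lyapunov function. We sum the assumed inequality over one delay window, and find that the mean of the given function already contracts. The hypotheses are unchanged and the decay rate is improved. An example shows that, in general, the window cannot be shortened.
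\end{abstract}

\section{INTRODUCTION}

\noindent The subject of this paper is the Lyapunov theorem of Impicciatore, Grifa, Pepe and D'Innocenzo \cite[Theorem 1]{IGPD}, for nonlinear discrete-time systems whose delays are bounded by an integer $\Delta$ and follow a Markov chain. The difficulty of the theorem lies in a mismatch between its two hypotheses. The Lyapunov function $V$ is bounded above in terms of the last $\Delta+1$ values of the state, whereas its expected decrease involves the current value alone.

Conditions of this kind are classical for asymptotic mean square stability of stochastic difference equations, where the dissipation inequality is summed over all times (see the survey \cite{KS}). For deterministic discrete-time systems, Lyapunov characterizations of global asymptotic stability are given in \cite{PPD} for uncertain delays, and in \cite{Pepe} for delays constrained by a digraph. In \cite{IGPD}, following these two works, the mismatch is removed by adding to $V$ a weighted maximum of the squared norms of past states. A first lemma shows that the decrease of the new function controls the whole history, and a second lemma deduces exponential decay. This is the only earlier proof of the theorem known to us. In \cite{CKPW}, the deterministic continuous-time problem is treated under growth conditions on the vector field, by means of a weighted maximum and of a finite-horizon contraction criterion.

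Our contribution is a proof that uses $V$ as it is. Let $v_k$ be the mean of $V$ at time $k$. The $\Delta+1$ states that bound $v_{k+\Delta}$ from above are exactly the ones dissipated between the times $k$ and $k+\Delta+1$. Hence what remains of $v_k$ after this window is at most a fixed multiple of what has been lost, and so a fixed fraction is lost in every window. This is inequality \eqref{eq:window} below, which replaces the construction and the analysis of the second function.

The general principle is not new. Exponential decay is commonly obtained by comparing an energy with its dissipation over a time window: see \cite{AM} and \cite[Theorem 8.5]{Khalil} for time-varying systems, and \cite{Haraux,AT} for damped evolution equations. The rearrangement that follows \eqref{eq:window} is known in elliptic regularity as hole filling \cite{Widman}. Our observation is that, in the setting of \cite{IGPD}, the upper bound on $V$ already provides the required comparison. No result of the cited works is used in the proof.

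Section II recalls the model. Section III states the theorem with explicit constants and compares the two proofs. Section IV tests the estimate on an example, and Section V concludes. The Appendix contains the complete proof.

\subsection{Notation and basic definitions}

\noindent We write $\NN$ for the non-negative integers, $\RR^+$ for the non-negative reals, and $\|\cdot\|$ for the Euclidean norm. Given positive integers $n$ and $\Delta$, let $\mathcal C$ be the set of maps $\phi:\{-\Delta,\dots,0\}\to\RR^n$, with $\|\phi\|_\infty=\max_{0\le j\le\Delta}\|\phi(-j)\|$. The history of a sequence $x$ at time $k\in\NN$ is the element $x_k\in\mathcal C$ given by $x_k(\theta)=x(k+\theta)$. Probability and expectation are written $\PP$ and $\EE$. We abbreviate exponentially mean square stable as {\it EMSS}.

\section{DISCRETE-TIME SYSTEMS WITH MARKOVIAN DELAYS}

\noindent The model is that of \cite{IGPD}. For a map $f:\RR^{n(r+1)}\to\RR^n$ vanishing at the origin, the state obeys
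\begin{align}\label{eq:system}
x(k+1)&=f\big(x(k),x(k-d_1(k)),\dots,x(k-d_r(k))\big),\nonumber\\
x_0&=\xi_0\in\mathcal C,\qquad k\in\NN.
\end{align}
The delay vector $d(k)=[d_1(k)\ \dots\ d_r(k)]^T$ ranges over a set $D\subset\{0,\dots,\Delta\}^r$. In terms of histories, \eqref{eq:system} reads
\begin{equation}\label{eq:history}
x_{k+1}=F(x_k,d(k)),
\end{equation}
where
\begin{equation*}
F(\phi,d)(\theta)=
\begin{cases}
f(\phi(0),\phi(-d_1),\dots,\phi(-d_r)), & \theta=0,\\
\phi(\theta+1), & \theta<0.
\end{cases}
\end{equation*}
Enumerate $D$ as $\{\delta_1,\dots,\delta_s\}$ and put $\mathcal S=\{1,\dots,s\}$. In the notation of \cite{IGPD}, $\delta_i=H^{-1}(i)$. Let $\{\eta(k)\}_{k\in\NN}$ be a Markov chain on $\mathcal S$, with any initial distribution and with transition probabilities
\begin{equation*}
p_{ij}=\PP\big(\eta(k+1)=j\mid\eta(k)=i\big).
\end{equation*}

\begin{defn}
The Markov jump system $\Sigma$ is the system \eqref{eq:history} driven by the delays $d(k)=\delta_{\eta(k)}$. Its solution from $\xi_0$ is written $x(k,\xi_0)$, or simply $x(k)$.
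\end{defn}

\begin{defn}
We call $\Sigma$ {\it EMSS} if there are constants $M\ge1$ and $\zeta\in(0,1)$ for which
\begin{equation}\label{eq:EMSS}
\EE\big[\|x(k,\xi_0)\|^2\big]\le M\zeta^k\|\xi_0\|_\infty^2
\end{equation}
whenever $\xi_0\in\mathcal C$ and $k\in\NN$.
\end{defn}

\section{MAIN RESULT}

\noindent The expected one-step increment of a function $V:\mathcal C\times D\to\RR^+$ is
\begin{equation*}
\mathcal LV(\phi,\delta_i)\triangleq\sum_{j\in\mathcal S}p_{ij}V\big(F(\phi,\delta_i),\delta_j\big)-V(\phi,\delta_i).
\end{equation*}
The following statement is \cite[Theorem 1]{IGPD}, supplemented with the constants \eqref{eq:constants}.

\begin{thm}\label{thm:main}
Let $V:\mathcal C\times D\to\RR^+$ and $\alpha_1,\alpha_2,\alpha_3>0$ satisfy, for every $\phi\in\mathcal C$ and $i\in\mathcal S$,
\begin{itemize}
\item[$i)$] $\alpha_1\|\phi(0)\|^2\le V(\phi,\delta_i)\le\alpha_2\|\phi\|_\infty^2$,
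\item[$ii)$] $\mathcal LV(\phi,\delta_i)\le-\alpha_3\|\phi(0)\|^2$.
\end{itemize}
Then $\Sigma$ is {\it EMSS}, and \eqref{eq:EMSS} holds with
\begin{equation}\label{eq:constants}
M=\frac{\alpha_2+\alpha_3}{\alpha_1},\qquad
\zeta=\Big(\frac{\alpha_2}{\alpha_2+\alpha_3}\Big)^{\frac1{\Delta+1}}.
\end{equation}
\end{thm}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

\begin{rmk}
The proof in \cite{IGPD} introduces
\begin{equation*}
W(\phi,\delta_i)=V(\phi,\delta_i)+\alpha_3\max_{1\le\theta\le\Delta}e^{-\theta}\|\phi(-\theta)\|^2 .
\end{equation*}
It re-establishes the bounds $(i)$ for $W$, and it tracks the weighted maximum under the shift to obtain $\mathcal LW\le-\beta_3\|\phi\|_\infty^2$ for some $\beta_3>0$. It then takes expectations, derives a contraction and iterates it. Our proof consists of these last three operations only, applied to $V$. It needs no auxiliary function, no choice of weights and no strengthening of $(ii)$.
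\end{rmk}

\begin{rmk}
Put $t=\alpha_3/(\alpha_2+\alpha_3)$. The proof in \cite{IGPD}, which does not seek to optimize its weights, gives the same $M$ and the rate $\zeta_0=1-(1-e^{-1})e^{-\Delta}t$. Bernoulli's inequality and $e^\Delta\ge\Delta+1$ yield
\begin{equation*}
\zeta=(1-t)^{\frac1{\Delta+1}}\le1-\frac{t}{\Delta+1}<\zeta_0 .
\end{equation*}
Thus the shorter proof also gives the better estimate.
\end{rmk}

\section{EXAMPLE}

\noindent The proof shows that the mean of $V$ contracts by the factor $1/(1+\varepsilon)$ over any $\Delta+1$ steps, where $\varepsilon=\alpha_3/\alpha_2$. This section, on which the proof does not depend, examines how far that statement could be improved.

Fix $\Delta\ge1$ and $0<\alpha_3<\alpha_2$. Put $a=\sqrt{1-\varepsilon}$ and $\mu(\phi)=\max_{0\le j<\Delta}|\phi(-j)|$. The scalar system
\begin{equation}\label{eq:example}
x(k+1)=a\big(\|x_k\|_\infty-\mu(x_k)\big)
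\end{equation}
has the form \eqref{eq:system}, with $r=\Delta$ and the single mode $\delta_1=[1\ \dots\ \Delta]^T$. The function
\begin{equation*}
V(\phi,\delta_1)=\alpha_3|\phi(0)|^2+(\alpha_2-\alpha_3)\|\phi\|_\infty^2
\end{equation*}
satisfies $(i)$ with $\alpha_1=\alpha_2$. To check $(ii)$, let $\psi=F(\phi,\delta_1)$ and $g=\|\phi\|_\infty-\mu(\phi)\ge0$. Then $\psi(0)=ag$ and $\|\psi\|_\infty^2\le a^2g^2+\mu(\phi)^2$. Since $\alpha_2a^2=\alpha_2-\alpha_3$, we get
\begin{align*}
V(\psi,\delta_1)&\le(\alpha_2-\alpha_3)\big(g^2+\mu(\phi)^2\big)\\
&\le(\alpha_2-\alpha_3)\|\phi\|_\infty^2=V(\phi,\delta_1)-\alpha_3|\phi(0)|^2 .
\end{align*}

Now take $\xi_0(0)=1$ and $\xi_0(\theta)=0$ for $\theta<0$. From \eqref{eq:example}, $x(1)=\dots=x(\Delta)=0$ and $x(\Delta+1)=a$, so that $x_{\Delta+1}=a\xi_0$. This has two consequences.

First, $V(x_k,\delta_1)=\alpha_2-\alpha_3>0$ for $k=1,\dots,\Delta+1$. Thus $V$ can stay constant for $\Delta$ consecutive steps, and $(i)$--$(ii)$ force no contraction of $V$ over a window shorter than $\Delta+1$.

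Second, \eqref{eq:example} is positively homogeneous, so $|x(l(\Delta+1))|^2=(1-\varepsilon)^l$ for all $l\in\NN$. Every $\zeta$ for which this system satisfies \eqref{eq:EMSS} therefore obeys $\zeta^{\Delta+1}\ge1-\varepsilon$. The value $1/(1+\varepsilon)$ given by \eqref{eq:constants} exceeds this lower bound by less than $\varepsilon^2$, whatever $\Delta$ is.

\section{CONCLUSIONS}

\noindent The Lyapunov theorem of \cite{IGPD} for systems with bounded markovian delays follows from one telescoping sum over a delay window, under the original hypotheses and with a better rate. We have not determined the optimal rate. For $\alpha_3<\alpha_2$, it lies between the two values compared in Section IV.

\section*{APPENDIX}
\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix $\xi_0\in\mathcal C$ and put $v_k=\EE[V(x_k,d(k))]$. The histories $x_k$ and $x_{k+1}$ are determined by $\eta(0),\dots,\eta(k)$. Hence all expectations are finite sums, and the Markov property gives $v_{k+1}-v_k=\EE[\mathcal LV(x_k,d(k))]$. By $(ii)$,
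\begin{equation}\label{eq:step}
\alpha_3\,\EE\big[\|x(k)\|^2\big]\le v_k-v_{k+1},\qquad k\in\NN .
\end{equation}
In particular, $v_k$ is non-increasing. For every $k\in\NN$,
\begin{align}\label{eq:window}
v_{k+\Delta+1}\le v_{k+\Delta}
&\le\alpha_2\sum_{j=k}^{k+\Delta}\EE\big[\|x(j)\|^2\big]\nonumber\\
&\le\frac{\alpha_2}{\alpha_3}\,(v_k-v_{k+\Delta+1}).
\end{align}
The second inequality is $(i)$, with the maximum $\|x_{k+\Delta}\|_\infty^2$ bounded by the sum of its terms. The third is \eqref{eq:step}, telescoped. Solving \eqref{eq:window} for $v_{k+\Delta+1}$ gives
\begin{equation*}
v_{k+\Delta+1}\le\frac{\alpha_2}{\alpha_2+\alpha_3}\,v_k=\zeta^{\Delta+1}v_k .
\end{equation*}
Given $k\in\NN$, let $m$ be the largest multiple of $\Delta+1$ not exceeding $k$. By $(i)$, and since $0<\zeta<1$,
\begin{equation*}
\alpha_1\EE\big[\|x(k)\|^2\big]\le v_k\le v_m\le\zeta^mv_0\le\alpha_2\zeta^{k-\Delta-1}\|\xi_0\|_\infty^2 .
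\end{equation*}
This is \eqref{eq:EMSS} with the constants \eqref{eq:constants}, and $M\ge1$ because $(i)$ at a nonzero constant $\phi$ gives $\alpha_1\le\alpha_2$.
\end{proof}

\end{document}
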